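# A sharp stability threshold for the typical generalized Hopfield network with random memories

Claude

*Autonomous unpublished manuscript*

**Abstract**

We choose a generalized Hopfield network of $n$ neurons uniformly among the zero-threshold networks that store $m$ random patterns. We ask whether it converges from every initial state in randomly asynchronous mode, and prove that the answer changes sharply at $m=\lambda\sqrt n$, where $\lambda=4/(\pi\log\frac{\pi}{\pi-2}-2)=3.389\ldots$. For $1\le m\le(\lambda-\varepsilon)\sqrt n$, almost every such network is stable. For $m\ge(\lambda+\varepsilon)\sqrt n$ with $m=o(n/\log^2n)$, almost none is: there are cycles of four states that no order of updating can leave.

*Keywords:* Neural network; Generalized Hopfield network; Stability; Memory capacity; Limit cycle; Sharp threshold

## 1. Introduction

An associative memory should hold prescribed patterns as stable states, and its dynamics should come to rest. With symmetric weights, the second property follows from the energy function of Hopfield (1982). A generalized Hopfield network (GHN) has an arbitrary zero-diagonal weight matrix. Each neuron can then be trained separately as a perceptron (Cover, 1965; Gardner, 1988), and Ma (1999) placed the asymptotic memory capacity between $n-1$ and $2n$.

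Ma's case for the GHN rests on the premise that stability survives the loss of symmetry. He proved stability for nonnegative weights, and inferred from simulations that almost any GHN with stable states is stable (Ma, 1997). For memory, the relevant networks are those with many prescribed stable states. How many patterns can be prescribed before the premise fails?

Several earlier results bear on this question. Gutfreund, Reger and Young (1988) found that a positive correlation between $w_{ij}$ and $w_{ji}$ makes the mean number of stable states exponentially large. Nützel and Krey (1993) and Bastolla and Parisi (1997) studied typical trajectories of asymmetric random networks by simulation and by the methods of statistical physics. Vanelli et al. (2025) give structural conditions under which equilibria of signed networks can be reached. Amiet et al. (2021) and Johnston et al. (2023) prove reachability theorems for random games. In their binary models the edges of the cube are oriented independently, whereas in a GHN fewer than $n^2$ weights orient all $n2^{n-1}$ edges. We know of no published proof of stability or instability for a typical GHN with prescribed memories.

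We show that the premise is true up to $\lambda\sqrt n$ patterns and false from there up to $o(n/\log^2n)$ patterns. Section 2 gives the model and the theorem, Section 3 the proof, and Section 4 a brief conclusion.

## 2. The main theorem

Let $W=(w_{ij})$ be a real $n\times n$ matrix with zero diagonal. As in Ma (1999), all thresholds are zero. Put $h_i(u)=\sum_jw_{ij}u_j$. Neuron $i$ is *satisfied* at a state $x\in\{-1,1\}^n$ if

$$x_ih_i(x)>0,\tag{1}$$

and $x$ is a *stable state* if all neurons are satisfied. Zero fields have probability zero below. In randomly asynchronous mode, a uniformly chosen neuron is examined at each step and flipped if it is unsatisfied.

**Definition 1.** The network is *stable* if from every initial state it reaches a stable state with probability one. A *trap* is a closed communicating class of the dynamics with more than one state.

A network is stable exactly when it has no trap.

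**Definition 2.** Let $X^1,\dots,X^m$ be independent uniform states. Given them, let the off-diagonal weights be independent standard normal variables conditioned on all $X^\mu$ being stable states. We write $P_s(m,n)$ for the probability that this network is stable.

Only the directions of the rows of $W$ matter. Definition 2 is therefore Gardner's uniform measure on the networks that store the patterns. For the values of $m$ considered here, such networks exist with probability tending to one.

Set

$$a=\frac2\pi,\qquad \gamma=-\log(1-a)-a,\qquad \lambda=\frac4{\pi\gamma}=3.389\ldots$$

**Theorem 1.** *Fix $\varepsilon>0$.*

(i) *If $1\le m\le(\lambda-\varepsilon)\sqrt n$, then $P_s(m,n)\to1$.*

(ii) *If $m\ge(\lambda+\varepsilon)\sqrt n$ and $m=o(n/\log^2n)$, then $P_s(m,n)\to0$. Moreover, with probability tending to one, the number of traps with four states is at least*

$$\exp\Big(\gamma m-\frac4\pi\sqrt n-o(m)\Big).$$

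The constant comes from a balance. Each stored pattern slightly correlates $w_{ij}$ with $w_{ji}$, which multiplies the number of spurious stable states by about $e^\gamma$. Two neurons with $w_{ij}w_{ji}<0$ can chase each other forever if the other neurons remain satisfied throughout, and this costs a factor of about $e^{-4\sqrt n/\pi}$. Part (i) requires us to exclude traps of every other size as well.

## 3. The proof of the main theorem

Lemma 1 describes the conditioned weights. Lemmas 2–6 show that, below the threshold, a trap cannot be small and that from a large trap one could steer to a stored pattern. Lemmas 7 and 8 prepare the construction of traps above the threshold.

Write

$$\ell=\log n,\quad M=m+\sqrt n,\quad \delta=\sqrt{M/n},\quad L=e^{\sqrt\ell},\quad \vartheta=2a-a^2.$$

Then $\delta\ell\to0$, $1-\vartheta=(1-a)^2$, and $L=n^{o(1)}$ exceeds every power of $\ell$. The letters $C,c$ denote positive constants that may depend on $\varepsilon$. We write $|\cdot|$ for Euclidean norm or cardinality, $\|\cdot\|$ for operator norm, and "whp" for "with probability tending to one". The patterns are fixed in a set of probability $1-o(1)$, and $\mathbb P,\mathbb E$ refer to $W$ unless stated otherwise.

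We use the following standard facts. See Vershynin (2018) for nets, Gaussian width and singular values.

**(F1)** A density $e^{-|w|^2/2-V(w)}$ with $V$ convex, possibly infinite, is a 1-Lipschitz image of the standard normal law (Caffarelli, 2000). Hence Lipschitz functions of $W$ obey Gaussian concentration.

**(F2)** The strictly triangular parts of a $k\times k$ matrix $B$ have norm at most $C\log(2k)\|B\|$ (Kwapień and Pełczyński, 1970).

**(F3)** For a set $A$ of states let $\omega(A)=\mathbb E\max_{x\in A}g\cdot x$, with $g$ standard normal. If some $k$ coordinates take all $2^k$ values on $A$, then $\omega(A)\ge k\sqrt a$. Sauer's lemma thus gives $\omega(A)\ge c\log|A|/\ell$. Sudakov's inequality gives $\omega(A)\ge c\sqrt{\log|A|}$. The set $A$ spans at most $\frac12|A|\log_2|A|$ edges of the cube.

**(F4)** Let $N_1,N_2$ be jointly normal with correlation in $[-\frac12,\frac12]$. Suppose their standard deviations are of order $\sigma$ and $\sqrt k\le\sigma$, and their means are $O(\sigma)$ and $O(\sqrt k)$. Then $\mathbb P(N_1>0>N_1+N_2)\ge c\sqrt k/\sigma$. To see this, integrate the density over $(0,\sqrt k)\times(-2\sqrt k,-\sqrt k)$.

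Let $X$ be the $n\times m$ matrix of patterns, with rows $\xi_i$. Put

$$\beta(u)=(X^TX)^{-1}X^Tu,\qquad \Pi u=X\beta(u),\qquad r(u)=u-\Pi u,\qquad Y(u)=|\Pi u|^2.$$

Singular value bounds and a union bound give whp, for all sets $T$ of $k$ neurons,

$$\|X^TX/n-I\|\le C\delta,\qquad \|\Pi_{TT}\|\le C\,\frac{m+k\log(en/k)}n.\tag{2}$$

In particular $\Pi_{ii}=(1+O(\delta))m/n$.

The rows $w_i$ of $W$ are independent. Let $H_i=(h_i(X^\mu)/\sqrt n)_{\mu\le m}$. This is a normal vector with covariance $\Sigma_i=(X^TX-\xi_i\xi_i^T)/n$, conditioned to have the signs $\xi_i$. Project $u$ on the patterns after deleting coordinate $i$. The Sherman–Morrison formula gives

$$h_i(u)=b_i(u)+g_i(u),\qquad b_i(u)=\sqrt n\,H_i\cdot\Big(\beta(u)-\frac{r_i(u)}{1-\Pi_{ii}}(X^TX)^{-1}\xi_i\Big).\tag{3}$$

Here $g_i$ is a centred Gaussian linear form, independent of $H_i$, with

$$\mathbb E\,g_i(u)g_i(v)=r(u)\cdot r(v)-\frac{r_i(u)r_i(v)}{1-\Pi_{ii}}.\tag{4}$$

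By (F1), $b_i(u)-\mathbb Eb_i(u)$ is sub-Gaussian on the scale $C(|\Pi u|+\delta|u_i|)$.

**Lemma 1.** *We can write $H_i=G_i+e_i$, where $G_i$ has independent half-normal coordinates with signs $\xi_i$ and $\mathbb E|e_i|^2\le C\delta^2m$. If $m\le\lambda\sqrt n$, then also $\sum_i\mathbb E(e_i\cdot v)^2\le n^{0.6}$ for every unit vector $v$.*

**Proof.** Given the other coordinates, $H_{i\mu}$ is a normal variable truncated to a half-line. Its variance parameter is $1/(\Sigma_i^{-1})_{\mu\mu}=1+O(\delta^2)$. Its mean parameter is $(B_iH_i)_\mu$, where

$$B_i=I-\operatorname{diag}(\Sigma_i^{-1})^{-1}\Sigma_i^{-1}=X^TX/n-I+O(\delta^2)$$

in norm. Start from a copy $H'$ of $H_i$ and resample its coordinates in order by the quantile method, using fresh uniform variables. Call the result $H_i$, and generate $G_i$ from the same uniforms.

Let $\zeta_\mu$ be the mean parameter at step $\mu$. It has the law of $(B_iH_i)_\mu$. Quantiles of a truncated normal law are 1-Lipschitz in the mean parameter, because the normal hazard rate is increasing. This and a Taylor expansion of the mean give

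$$|e_{i\mu}|\le|\zeta_\mu|+C\delta^2|G_{i\mu}|,\qquad \mathbb E(e_{i\mu}\mid\text{past})=(1-a)\zeta_\mu+O(\zeta_\mu^2+\delta^2).$$

Thus $\mathbb E|e_i|^2\le C\delta^2(m+\mathbb E|e_i|^2)$, which proves the first claim.

Now let $m\le\lambda\sqrt n$, so that $\mathbb EH_i=\sqrt a\,\xi_i+O(1)$ in norm. Since $B_i$ does not depend on $\xi_i$, whp all entries of all $B_i\xi_i$ are at most $\delta\ell$ in absolute value. By (F1), $\mathbb E\zeta_\mu^4\le C\delta^4\ell^4$. Therefore $e_i\cdot v$ is the sum of $(1-a)v\cdot\zeta$, a martingale of variance $O(\delta^2\ell^2)$, and a remainder of second moment $O(m\delta^4\ell^4)$.

The vector $\zeta$ is the lower triangular part of $B_i$ applied to $H_i$, plus the upper part applied to $H'$. By (F1) and (F2), $v\cdot\zeta$ has variance $O(\delta^2\ell^2)$. Its mean is $\sqrt a\,v^T(X^TX/n-I)\xi_i+O(\delta)$. Summing over $i$ gives $O(n\delta^2\ell^4)\le n^{0.6}$. □

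Let $F$ be the matrix with rows $\mathbb Ee_i$, and let $\bar W=\mathbb EW$. By (3),

$$\tau_i(u):=\frac{\mathbb Eh_i(u)}{\sqrt n}=\sqrt a(\Pi u)_i+(F\beta(u))_i-\sqrt a\,\frac mn(1+O(\delta))\,r_i(u).\tag{5}$$

The rows of $\bar W$ have norm $O(\sqrt m)$, and its entries are $O(m/\sqrt n)$.

Let $p_i(x)$ be the probability of (1). If $\bar q=(Y(x)+M)/n=o(1)$, expansion of the normal distribution function $\Phi$ gives

$$2p_i(x)=1+\sqrt a\,x_i\tau_i(x)+O(|\tau_i(x)|^3+\bar q^{3/2}).\tag{6}$$

If also $|F\beta|^2=o(Y+M)$, then by (5),

$$\sqrt a\,x\cdot\tau-\frac a2|\tau|^2=\frac\vartheta2Y-am+\sqrt a\,x\cdot F\beta+o(Y+M).\tag{7}$$

In Lemmas 2–6 we assume $m\le(\lambda-\varepsilon)\sqrt n$. Then $\|F\|\le n^{0.3}$, the rows of $F$ are bounded, and $b_i(u)-\sqrt nH_i\cdot\beta(u)$ has $L^2$ norm $O(|r_i(u)|)$. For $|T|=k$, Eqs. (2), (3) and (5) give

$$\sum_i\mathbb E\,b_i(u)^2\le C(n|\Pi u|^2+|u|^2),\qquad \|\bar W_{T\cdot}\|\le C\sqrt{m+k\ell},\tag{8}$$

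as well as $\|\bar W_{TT}\|\le C\ell\sqrt k$. By (F1) and a net argument, whp

$$\max|w_{ij}|\le\ell,\qquad \|W_{TT}\|\le C\ell\sqrt{|T|}\quad\text{for all }T.\tag{9}$$

Call a state *near* if it is within Hamming distance $n/L$ of some $\pm X^\mu$, and *far* otherwise.

**Lemma 2.** *Whp a stable state can be reached from every near state. Hence traps contain only far states.*

**Proof.** Change the signs of the neurons so that the pattern concerned is $\mathbf 1$. Let $x^T$ be $\mathbf 1$ with the set $T$ flipped, where $1\le k=|T|\le n/L$. We shall flip an auxiliary set $S$, restore $T$, and then restore $S$.

We claim that whp the following holds for every $T$, every $S$ disjoint from $T$ with $|S|\le k\ell^4$, and every unit $v\in\mathbb R^T$. Some $j\notin S\cup T$ obeys

$$h_j(x^S)>0>h_j(x^{S\cup T}),\qquad \sum_{i\in T}v_iw_{ij}\le-1.\tag{10}$$

Fix $T,S,v$, and restrict $\sum_{i\in T}v_iw_i$ to the coordinates outside $T$. Its component orthogonal to the restricted patterns is standard normal. By (8) and (F1), its other component has norm $o(\sqrt n)$, except with probability $e^{-cn/\ell}$. With an exceptional probability of the same form, at least $cn$ of its coordinates are therefore at most $-2$. This involves only the rows in $T$.

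Put $u=x^S-\mathbf 1$ and $u'=x^{S\cup T}-x^S$. By (2), $|\Pi u|^2+|\Pi u'|^2\le k\ell^{10}/L$. By (8) and (F1), for all but $o(n)$ indices $j$ we have $|b_j(u)|,|b_j(u')|\le\sqrt k$ except with probability $n^{-10}$.

The mean parameters in Lemma 1 have bounded second moments, so $h_j(\mathbf 1)\in[2\sqrt k,3\sqrt k]$ with probability at least $c\sqrt{k/n}$. Independently, by (4), we have $0\le g_j(u)\le\sqrt k$ and $g_j(u')\le-7\sqrt k$ with probability at least $c/\ell^2$. These events imply the first part of (10).

By independence of the rows, the failure probability is at most $e^{-c\sqrt{kn}/\ell^2}+e^{-cn/\ell}$. There are $e^{O(k\ell^5)}$ choices of the pattern, of $T$ and $S$, and of $v$ in a net of mesh $1/(\ell\sqrt k)$. With (9), the claim follows.

We now choose $S$ by a potential function, as in on-line vector balancing (Bansal and Spencer, 2020). For $i\in T$ put

$$z_i=\sum_{j\in T,\,j>i}w_{ij}+\sum_{j\in S}w_{ij}.$$

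Let $\psi(s)=e^s$ for $s\le0$ and $\psi(s)=1+s+s^2/2$ for $s>0$. Then $\psi\le\psi'+\psi'^2$, and $\psi(s+y)\le\psi(s)+\psi'(s)(y+2y^2)$ for $|y|\le1$. Set

$$\eta=\frac1{4\ell^2\sqrt k},\qquad \Psi=\sum_{i\in T}\psi(\eta z_i),\qquad p=(\psi'(\eta z_i))_{i\in T}.$$

For $S=\emptyset$, (9) and (F2) give $|z|\le C\ell^2k$, so $\Psi\le Ck$. Adding to $S$ a neuron obeying (10) with $v=p/|p|$ lowers $\Psi$ by at least $\eta|p|/2$. Since $\Psi\le\sqrt k|p|+|p|^2$, this is at least $c\Psi/(k\ell^2)$. Within $k\ell^4$ steps we reach $\Psi<1$, and then all $z_i<0$.

From $x^T$, flip the neurons of $S$ in the order chosen, which (10) permits. Next restore $T$ in increasing order. At its turn, neuron $i$ has field $h_i(\mathbf 1)-2z_i>0$. Finally restore $S$ in reverse order, which (10) also permits. □

**Lemma 3.** *In the following statements $x$ ranges over far states, and $\sigma=|r(x)|$.*

(a) *We have $\sigma^2\ge cn/L^4$. For $t\le n-n/(2L)$ we have $\sum_{i>t}\mathbb P(|b_i(x)|\le2\sigma)\ge cn/L^3$.*

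(b) *For any set $U$, the sum of $\prod_{i\notin U}p_i(x)$ over the states with prescribed values on $U$ is at most $e^{CL^2\sqrt n}$.*

(c) *If $|U|\le n^{0.4}$, the sum of $\prod_{i\notin U}p_i(x)$ is at most $e^{-n^{0.9}}$ over $Y(x)\ge n^{0.98}$, and at most $e^{\gamma m+o(\sqrt n)}$ over $Y(x)<n^{0.98}$.*

**Proof.** Consider the averages over $i>t$ of $\varphi(\xi_i\cdot v)$ and of $\mathbb E\varphi(G_i\cdot v)$. Whp they are within $O(n^{-0.15})$ of their expectations over $X$, uniformly in $t\le n-n/(2L)$, in $|v|\le2$, and in 1-Lipschitz $\varphi:\mathbb R\to[0,1]$. This follows from Hoeffding's inequality and nets of size $e^{O(\sqrt n\,\ell)}$. With $q=Y(x)/n$ and $N$ standard normal, Lemma 1 now gives

$$\frac1{n-t}\sum_{i>t}\mathbb E\varphi(H_i\cdot\beta(x))=\mathbb E\varphi(\sqrt qN)+O(n^{-0.15}).\tag{11}$$

(a) We use a simple form of the theorem of Friedgut, Kalai and Naor (2002). For uniform signs $\xi$, let $\eta=\mathbb E_\xi\min\{1,(|\xi\cdot\beta|-1)^2\}$. Then $\sigma^2/n\ge\eta-O(n^{-0.15})$. The Cauchy–Schwarz and Khintchine inequalities give

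$$(|\beta|^2-1)^2+2\Big(|\beta|^4-\sum_\mu\beta_\mu^4\Big)=\mathbb E_\xi((\xi\cdot\beta)^2-1)^2\le C\sqrt\eta.$$

Thus $\max_\mu\beta_\mu^2\ge1-C\eta^{1/4}$. Since $X^Tx/n=\beta+O(\delta)$ and $x$ is far, $\eta\ge c/L^4$. The second claim follows by applying (11) to a bump supported on $[-\sigma/\sqrt n,\sigma/\sqrt n]$, since $\sum_i\mathbb P(|b_i(x)-\sqrt nH_i\cdot\beta|>\sigma)\le C$.

(b) Divide the states into at most $(2n+1)^m$ classes according to $X^Tx$. On a class, $\Pi x$, $\sigma$ and $f_i=\mathbb E[2\Phi(\sqrt nH_i\cdot\beta/\sigma)-1]$ are constant. By (3) and (4),

$$p_i(x)\le\tfrac12(1+x_if_i)+\epsilon_i,\qquad \epsilon_i=C(1+|(\Pi x)_i|)/\sigma.$$

The right side is $1+2\epsilon_i$ times a probability law for $x_i$, whose mean is at most $|f_i|$ in absolute value. As $\sum\epsilon_i\le CL^2\sqrt n$, (b) follows.

(c) Let $q\ge n^{-0.02}$. By (11), (a) and $\frac2\pi\arcsin q\le aq+(1-a)q^3$,

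$$|f|^2/n\le\tfrac2\pi\arcsin q+n^{-0.1}\le q(1-c(1-q)).$$

Take the product law from (b), with uniform signs on $U$, and let $u$ be the common value of $\Pi x$. Under this law $u\cdot x$ has mean at most $|u||f|$, but it equals $nq$ on the class. By Hoeffding's inequality the class has probability at most $e^{-cnq(1-q)^2}$. This proves the first bound.

For $q<n^{-0.02}$, let $J=U\cup\{i:|\tau_i(x)|>1/\ell\}$. Then $|J|\le n^{0.99}$. By (2) and (5), $|\tau_J|^2\le n^{-c}(Y+M)$, and hence $|J|=o(Y+M)$. Apply (6) outside $J$ and then (7):

$$2^n\prod_{i\notin U}p_i(x)\le\exp\Big(\frac\vartheta2Y-am+o(Y+Y'+M)\Big).$$

Here $Y'$ is the squared norm of the projection of $x$ on the columns of $F$, and we used $|x\cdot F\beta|\le n^{-0.2}(Y+Y')$. For a matrix $0\preceq A\prec I$, Gaussian linearization and $\cosh s\le e^{s^2/2}$ give $2^{-n}\sum_xe^{x^TAx/2}\le\det(I-A)^{-1/2}$. Our $A$ has rank at most $2m$ and is within $o(1)$ of $\vartheta\Pi$. The determinant factor is thus $(1-a)^{-m}e^{o(m)}$. □

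Call a far state *$(t,d)$-quiet* if it disagrees with $X^1$ in at most $d$ of the first $t$ neurons, and at most $d$ of the remaining neurons are unsatisfied.

**Lemma 4.** *Whp the following holds for all $d$ and all $t\le n-n/(2L)$. If $x$ is $(t,d)$-quiet and $y$ is at distance $k$ from $x$, where*

$$L^{12}(1+d^2/n)\le k\le n/L^{12},$$

*then at least $3k$ neurons $i>t$ are unsatisfied at $y$.*

**Proof.** Put $v=y-x$. By (2), $|r(v)|^2=(4-o(1))k$ and $r(x)\cdot r(v)=o(\sigma\sqrt k)$. By (8), $\sum_i\mathbb P(|b_i(v)|>\sqrt k)\le C(m+k\ell)=o(n/L^3)$.

Let $U$ be any set of at most $d+4k$ neurons containing the support of $v$. Lemma 3(a) and (F4), applied conditionally on $H_i$, give

$$\sum_{i>t,\ i\notin U}\mathbb P\big(x_ih_i(x)>0>x_ih_i(y)\big)\ge c\sqrt{kn}/L^3.$$

So all these neurons are satisfied at both states with probability at most $e^{-c\sqrt{kn}/L^3}\prod_{i>t,\,i\notin U}p_i(x)$.

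A violation of the lemma produces this event for some $U$. There are $e^{O((d+k)\ell)}$ choices of $U$, the support of $v$, and the values of $x$ on $U\cup\{1,\dots,t\}$. Sum over the other values by Lemma 3(b). The total tends to zero because $\sqrt{kn}\ge L^6\max(\sqrt n,d,k)$. □

**Lemma 5.** *Whp every trap has Hamming diameter greater than $n/(2L^{12})$.*

**Proof.** First suppose that a trap $Z$ lies within distance $k=2L^{12}$ of one of its states. We find $A\subset Z$ of bounded size, with $\omega(A)\ge2\sqrt a$, whose states have at most $2k$ unsatisfied neurons each.

The set $Z$ spans at most $k|Z|$ edges, so at least half of its states have at most $2k$ unsatisfied neurons. If $|Z|$ exceeds a suitable constant, Sudakov's inequality supplies $A$.

Otherwise take $A=Z$. Follow a directed cycle repeatedly, and choose two flips of one neuron $i$ with the shortest gap. They are not consecutive, because $w_{ii}=0$. Some neuron $j$ therefore flips exactly once between them. The pair $(x_i,x_j)$ takes all four values, and (F3) applies.

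Choose $x\in A$, which is far by Lemma 2. Let $U$ consist of the neurons that vary on $A$ or are unsatisfied somewhere on $A$. Relative to $x$ there are $n^{O(k)}=e^{o(\sqrt n)}$ choices of $(A,U)$. By Lemma 3(c) we may assume $Y(x)<n^{0.98}$.

By (8), for all but $o(n)$ indices $i$, with probability $1-o(1)$ we have $b_i(x)=o(\sqrt n)$ and $b_i(x-y)=o(1)$ for all $y\in A$. Condition on such an $H_i$. On $[-n^{0.1},n^{0.1}]$ the field $h_i(x)$ has density $(1+o(1))/\sqrt{2\pi n}$. Given any value in this interval, (4) shows that the variables $h_i(x-y)$ are normal with means $o(1)$ and covariances $(x-y)\cdot(x-y')+o(1)$. Hence $p_i(x)=\frac12+o(1)$ and

$$\mathbb P\Big(0<x_ih_i(x)<\max_{y\in A}x_ih_i(x-y)\Big)\ge\frac{2\sqrt a-o(1)}{\sqrt{2\pi n}}.$$

All neurons outside $U$ are therefore satisfied throughout $A$ with probability at most $e^{-(4/\pi-o(1))\sqrt n}\prod_{i\notin U}p_i(x)$. By Lemma 3(c), the union bound is $\exp(\gamma m-\frac4\pi\sqrt n+o(\sqrt n))\to0$.

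Now let $Z$ be any trap. Choose $x\in Z$ with the least number $d$ of unsatisfied neurons, and a state $y\in Z$ at the greatest distance $k$ from $x$. Every neuron unsatisfied at $y$ is one where $x$ and $y$ differ. So there are at most $k$ of them, and $d\le k$. If $k\le n/(2L^{12})$, Lemma 4 with $t=0$ forces

$$k<L^{12}(1+d^2/n)\le L^{12}+k/2.$$

This is the case just excluded. □

Let $R(t,y)$ be the set of states reachable from $y$ by updating only neurons $i>t$. Put $K=\lceil n^{0.85}\rceil$.

**Lemma 6.** *Whp the following holds for all $t$ and $y$ with $s=\log_2|R(t,y)|\ge n^{0.9}$, and all $T\subset\{1,\dots,t\}$ of size $K$. From some state of $R(t,y)$, at least $K(s/n)^4/\ell^8$ distinct neurons of $T$ can be flipped in succession.*

**Proof.** Condition on the rows $i>t$, which determine $R=R(t,y)$. Take $J=\lceil\ell^3n^2/s^2\rceil$ disjoint groups of size $K'=\lfloor K/J\rfloor$ in $T$. For a group $T'$ put $V=-K'^{-1/2}\sum_{i\in T'}y_iw_i$.

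Project $V$ on the vectors that are supported on $i>t$ and orthogonal to the patterns. This projection is standard normal and independent of the rest of $V$. By (F3) and (8),

$$\mathbb E\max_{x\in R}V\cdot x\ge\omega(R)-\sqrt{mn}-C\sqrt{n(m+K'\ell)}\ge cs/\ell.$$

By (F1), the maximum falls below half this bound in all $J$ groups with probability at most $e^{-cJs^2/(n\ell^2)}\le e^{-cn\ell}$. This permits a union bound over $t,y,T$.

Thus some $T'$ and $x\in R$ obey $-\sum_{i\in T'}x_ih_i(x)\ge c\sqrt{K'}s/\ell$. The terms below $\sqrt n$ contribute at most $K'\sqrt n$, which is negligible. Also $\sum_ih_i(x)^2\le C\ell^2n^2$ by (9). By Cauchy–Schwarz, at least $cK(s/n)^4/\ell^7$ neurons of $T$ have $x_ih_i(x)\le-\sqrt n$.

Flipping a set $S\subset T$ moves at most $C\ell^2K|S|/n\le|S|$ fields in $T$ by $\sqrt n$ or more, again by (9). So at least half of these neurons can be flipped in succession. □

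In the next two lemmas we assume the hypotheses of (ii). Then $\Delta:=\gamma m-4\sqrt n/\pi\ge cM$.

For $i>2$, let $A_i(x)$ be the event that neuron $i$ is satisfied at all four states that agree with $x$ outside $\{1,2\}$. Equivalently,

$$x_ih_i(x)>D_i:=\sum_{j=1,2}(|w_{ij}|+x_iw_{ij}x_j).$$

Write $p_i^*(x)=\mathbb P(A_i(x))$ and $\rho=x\cdot y/n$.

**Lemma 7.** *There is a probability law $Q$ on states, invariant under $x\mapsto-x$, on whose support*

$$Y\le CM,\quad \max_i|\tau_i|=o(1),\quad \sum_i\mathbb E(e_i\cdot\beta)^2\le C\delta^2M,\quad p_i^*=p_i-O(\delta^2),\tag{12}$$

$$Q(x)\le e^{-\Delta+o(M)}\prod_{i>2}p_i^*(x).\tag{13}$$

*Moreover $Q(x)\le2^{-n}e^{CM}$, and $Q^{\otimes2}(|\rho|\ge s)\le4e^{-ns^2/2+CsM}$ for $0\le s\le c$.*

**Proof.** Let $Q_0(x)$ be proportional to $e^{\vartheta Y(x)/2}$. As in Bauerschmidt and Bodineau (2019), $Q_0$ is a mixture of product laws with means $\tanh\phi_i$. The vector $\phi$ has density proportional to $e^{-|\phi|^2/(2\vartheta)}\prod\cosh\phi_i$ on the range of $\Pi$. This density is even, and uniformly log-concave because $\vartheta<1$. By (F1),

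$$\mathbb E_{Q_0}e^{u\cdot x}\le e^{|u|^2/2}\,\mathbb Ee^{u\cdot\tanh\phi}\le e^{C|u|^2}.\tag{14}$$

For the normalizing constant, use $\log\cosh s\ge s^2/2-s^4/12$ and Jensen's inequality under the normal law of covariance $\vartheta\Pi/(1-\vartheta)$. This gives

$$2^{-n}\sum_xe^{\vartheta Y/2}\ge(1-\vartheta)^{-m/2}e^{-C\sum\Pi_{ii}^2}=(1-a)^{-m}e^{-o(m)}.$$

Each $\tau_i$ is a linear form of norm $O(\delta)$. By (14), Lemma 1 and Markov's inequality, there is a symmetric set of $Q_0$-measure at least $\frac12$ on which the first three bounds in (12) hold and $|x\cdot F\beta|\le|F^Tx||\beta|\le C\delta M$. Let $Q$ be $Q_0$ conditioned on this set.

Given $H_i,w_{i1},w_{i2}$, the field $h_i(x)$ is normal with variance $(1-O(\delta^2))n$. Hence

$$0\le p_i-p_i^*\le(1+O(\delta))\frac{\mathbb ED_i}{\sqrt{2\pi n}},\qquad \mathbb ED_i\le2\sqrt a+C\delta+2|\bar w_{i1}|+2|\bar w_{i2}|.$$

Each difference is $O(\delta^2)$. By (5), the columns of $\bar W$ have norm $O(\sqrt m+\delta m)=o(M)$. So the differences sum to at most $\frac2\pi\sqrt n+o(M)$. Now (6) and (7) give

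$$\prod_{i>2}p_i^*\ge2^{-n}\exp\Big(\frac\vartheta2Y-am-\frac4\pi\sqrt n-o(M)\Big),$$

which proves (13).

Finally, $|y\cdot\tanh\phi|\le Y(y)+2|\phi|^2$. For small $s$ and $Y(y)\le CM$, the first inequality in (14) with $u=sy$ gives the bound $e^{ns^2/2+CsM}$. The overlap estimate follows by Markov's inequality. □

For $x,y$ in the support of $Q$, put

$$\kappa_i(x,y)=\frac{\mathbb P(A_i(x)\cap A_i(y))}{p_i^*(x)p_i^*(y)}-1.$$

**Lemma 8.** *Let $S$ contain each $i>2$ independently with probability $1-\nu$, and let $V=\sum_{i>2,\,i\notin S}\kappa_i$. There are constants $c_0,c_1>0$ such that, uniformly in $\nu$,*

$$\mathbb E_S\sum_{|\rho|>\delta}Q(x)Q(y)\prod_{i\in S}(1+\kappa_i)\le e^{-c_0M},\tag{15}$$

$$\mathbb E_S\sum_{|\rho|\le\delta}Q(x)Q(y)\,e^{c_1V/\sqrt\nu}\prod_{i\in S}(1+\kappa_i)\le e^{o(M)}\qquad(\nu\ge\delta^2).\tag{16}$$

*Also $|\kappa_i|\le C\delta$ when $|\rho|\le\delta$.*

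**Proof.** Condition on $H_i,w_{i1},w_{i2}$. By (3), (4) and (12), $A_i(x)$ has the form $N_x<z_x$, where $N_x$ is standard normal and

$$z_x=x_i(\tau_i(x)+\eta_i(x))+O(\delta^2),\qquad \eta_i(x)=(H_i-\mathbb EH_i)\cdot\beta(x).$$

The error is $O(\delta^2)$ and $\eta_i$ is $O(\delta)$ in every fixed $L^p$. The error includes $D_i/\sqrt n$ and the regression on $w_{i1},w_{i2}$; note that $1+|r_j(x)|\le C\delta^2\sqrt n$ for all $j$. The correlation of $N_x$ and $N_y$ is $x_iy_i\varrho_i$, where

$$\varrho_i=\rho-\Pi x\cdot\Pi y/n+O(|\rho|\delta^2+\delta^4).$$

Let $\rho_0,\rho_1>0$ be small constants. We consider three ranges.

(1) Let $|\rho|\le\rho_0$. The derivative of the bivariate normal distribution function in its correlation is its density. Therefore

$$\operatorname{Cov}(1_{A_i(x)},1_{A_i(y)})=\frac{x_iy_i}{2\pi}\Big[\varrho_i\big(1+O(\rho^2+\tau_i(x)^2+\tau_i(y)^2+\delta^2)\big)+\mathbb E\eta_i(x)\eta_i(y)\Big]+o(\delta^2).$$

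By (12) and Cauchy–Schwarz, $\sum_i|\mathbb E\eta_i(x)\eta_i(y)-(1-a)\beta(x)\cdot\beta(y)|\le C\delta M$. Using (6), we get

$$\kappa_i=a\tilde\rho\,\big(x_iy_i-\sqrt a\,y_i\tau_i(x)-\sqrt a\,x_i\tau_i(y)\big)+\mathrm{err}_i.$$

Here $\tilde\rho=\rho+O(\delta^2)$ is independent of $i$, and $\sum|\mathrm{err}_i|\le C|\rho|(n\rho^2+M)+o(M)$. By (5) and (12), $y\cdot\tau(x)$ and $x\cdot\tau(y)$ are $O(M)$. We also have the pointwise estimate $\kappa_i=a\rho x_iy_i(1+O(\rho^2)+o(1))+O(\delta^2)$. Consequently

$$\sum_i\kappa_i=an\rho^2,\qquad \sum_i\kappa_i^2=a^2n\rho^2,$$

up to errors $(C|\rho|+o(1))(n\rho^2+M)$.

Take $\chi=0$ for (15) and $\chi=c_1/\sqrt\nu$ for (16). The expectation over $S$ is $\prod_i[(1-\nu)(1+\kappa_i)+\nu e^{\chi\kappa_i}]$. With $s=1-\nu+\nu\chi\le1+c_1$, the logarithm of a factor is at most

$$s\kappa_i-\tfrac12s^2\kappa_i^2+C(c_1^2+|\kappa_i|)\kappa_i^2.$$

Since $a-a^2/2<0.44$, for small $c_1,\rho_0$ the product is at most $\exp(0.45n\rho^2+C|\rho|M+o(M))$. The overlap estimate in Lemma 7 proves (16). After decreasing $\rho_0$, it also bounds this part of (15).

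(2) Let $\rho_0<|\rho|\le1-\rho_1$. Then $\kappa_i=x_iy_i\theta+o(1)$, with $\theta=\frac2\pi\arcsin\rho$. Up to a factor $e^{o(n)}$, the contribution of a given $\rho$ is at most the probability that $n$ independent signs of mean $(1-\nu)\theta$ have average $\rho$. This is at most $e^{-cn}$, since $|\rho|-|\theta|\ge c$.

(3) By symmetry, it remains to treat states at distance $k\le\rho_1n/2$. By (13), their term is at most

$$Q(y)e^{-\Delta+o(M)}\prod_{i>2}\big[\nu p_i^*(x)+(1-\nu)\mathbb P(A_i(x)\mid A_i(y))\big].$$

Every factor is at most one. For a large constant $C'$, only $e^{o(M)}$ states $x$ lie within distance $C'\delta^2M$ of $y$.

For larger $k$, (5) and (12) give $\sum_i\mathbb Eb_i(x-y)^2\le Cnk$. By (2), (4) and (F4), at least $n/2$ neurons with $x_i=y_i$ have probability at least $c\sqrt{k/n}$ of being satisfied at $y$ and unsatisfied at $x$. This dominates the error $O(\delta^2)$ in (12) when $C'$ is large. The product is then at most $e^{-c\sqrt{kn}}$, which outweighs $\binom nk$ for small $\rho_1$. This range contributes at most $e^{-\Delta+o(M)}$. □

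**The Proof of the Main Theorem.** (i) Assume the conclusions of Lemmas 2–6, and suppose that $Z$ is a trap. All its states are far. Hence there is a least $t\le n-n/(2L)$ such that every state of $Z$ disagrees with $X^1$ in more than $K$ of the first $t$ neurons. Some $y\in Z$ has exactly $K+1$ such disagreements.

If $\log_2|R(t,y)|\ge n^{0.9}$, Lemma 6 removes a disagreement, which is a contradiction.

Otherwise, by the edge bound in (F3), some $x\in R(t,y)$ has at most $n^{0.9}$ unsatisfied neurons $i>t$. Thus $x$ is $(t,n^{0.9})$-quiet. Since $Z$ is connected, Lemma 5 gives $y'\in Z$ at distance $k_0=\lceil n^{0.81}\rceil$ from $x$.

Let $k_0\le k\le n/L^{12}$. By Lemma 4, each state of $R(t,y')$ at distance $k$ from $x$ has at least $2k$ successors in $R(t,y')$ at distance $k+1$. Each successor is counted at most $k+1$ times. The layers therefore grow by a factor of at least $3/2$, so $\log_2|R(t,y')|\ge cn/L^{12}$.

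Lemma 6 now removes $n^{0.85-o(1)}$ disagreements. But $y'$ has at most $K+1+k_0$ disagreements in the first $t$ neurons, so we reach a state with at most $K$. This contradiction proves (i).

(ii) We reveal the constraints one at a time, as is done for perceptrons by Talagrand (2011) and Perkins and Xu (2021). Order the rows $3,\dots,n$ uniformly at random, and let $S_j$ be the first $j$ of them. Put $\nu_j=1-j/(n-2)$ and

$$Z_j=\sum_xQ(x)\prod_{i\in S_j}\frac{1_{A_i(x)}}{p_i^*(x)}.$$

This is a martingale with $Z_0=1$. Let $\langle\cdot\rangle_j$ denote averaging over independent states with probabilities proportional to the summands. Put $R_j=\max(0,-\log Z_j)$.

The set $S_j$ is the set of Lemma 8 conditioned on its size, an event of probability at least $1/n$. By Markov's inequality, whp for all $j$,

$$Z_j^2\langle1_{|\rho|>\delta}\rangle_j\le n^3e^{-c_0M},\qquad Z_j^2\langle1_{|\rho|\le\delta}\,e^{c_1V/\sqrt{\nu_j}}\rangle_j\le e^{o(M)},\tag{17}$$

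the second bound being asserted for $\nu_j\ge\delta^2$. Stop the process if (17) fails, if $R_j>c_0M/4$, or if a ratio $\Lambda_j=Z_{j+1}/Z_j$ is below $1/4$. Before stopping, the pairs with $|\rho|>\delta$ have mass at most $e^{-cM}$.

We first bound the chance of a small ratio. Let $\varphi$ rise linearly from $0$ at $0.1$ to $1$ at $0.2$, and be constant on either side. For the next row $i$, except with probability $e^{-cn}$, we have $D_i\le0.1\sqrt n$ for every $x$. Then

$$\Lambda_j\ge\langle\varphi(x_ih_i(x)/\sqrt n)\rangle_j.$$

The right side has mean at least $0.4$. Its squared Lipschitz constant in $w_i$ is at most $C\langle|\rho|+1/n\rangle_j\le C\delta$. By (F1), $\mathbb P(\Lambda_j<1/4\mid\text{past})\le e^{-c/\delta}=o(1/n)$.

The conditional variance of $\Lambda_j$ is $\langle V\rangle_j/((n-2)\nu_j)$. For $\nu_j\ge\delta^2$, Jensen's inequality and (17) bound it by

$$\frac{C(R_j+o(M))}{n\sqrt{\nu_j}}.$$

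For $\nu_j<\delta^2$ it is at most $C\delta$, and these steps contribute $o(M)$ in total. As $\sum_j1/(n\sqrt{\nu_j})\le C$, the variances sum to $O(M)$ before stopping.

We have $\Lambda_j\le3$, and $\log\Lambda\ge\Lambda-1-C(\Lambda-1)^2$ for $\Lambda\ge1/4$. Apply Doob's inequality to the centred sums of $\Lambda_j-1$ and $(\Lambda_j-1)^2$. Whp, up to and including the stopping time,

$$R_j\le o(M)+C\sum_{k<j}\frac{R_k}{n\sqrt{\nu_k}}.$$

Gronwall's inequality gives $R_j=o(M)$. Thus whp the process is never stopped, and $Z_{n-2}\ge e^{-o(M)}$. By (13), each state has mass at most $e^{-\Delta+o(M)}$ under $\langle\cdot\rangle_{n-2}$.

Rows 1 and 2 are independent of this measure. Consider the conditions

$$\Big|\sum_{j>2}w_{1j}x_j\Big|<|w_{12}|,\qquad \Big|\sum_{j>2}w_{2j}x_j\Big|<|w_{21}|.\tag{18}$$

Condition on $H_1,H_2,w_{12},w_{21}$. Whp the two weights are $o(\sqrt n)$ and $|w_{12}w_{21}|\ge1/n$. By (12) and Markov's inequality, whp outside a set of states of mass $o(1)$, the two sums are independent normal variables with means $o(\sqrt n)$ and variances $(1-o(1))n$.

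For each remaining state, (18) has probability $(2/\pi+o(1))|w_{12}w_{21}|/n$. For two such states with $|\rho|\le\delta$, the corresponding sums have correlation $o(1)$, so the joint probability is $1+o(1)$ times the product. The other pairs have exponentially small mass. By Chebyshev's inequality, whp the states obeying (18) have mass at least $n^{-3}$.

There are therefore at least $e^{\Delta-o(M)}$ states that obey (18) and all the events $A_i$. If $w_{12}w_{21}<0$, each lies in a trap of four states. Indeed, neuron 1 is updated to $\operatorname{sgn}(w_{12}x_2)$, neuron 2 is updated to $\operatorname{sgn}(w_{21}x_1)$, and no other neuron ever moves.

For fixed $J$, the same argument applies to each of the pairs $(1,2),\dots,(2J-1,2J)$. The rows of $\bar W$ have squared norm $O(m)$, so exchangeability of the neurons under the random patterns gives $\bar w_{12}\to0$ in probability. By (3) and (4), the $2J$ weights within these pairs converge to independent standard normal variables. Some pair thus has a negative product with probability $1-2^{-J}-o(1)$. Letting $J\to\infty$ proves (ii). □

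## 4. Conclusion

A uniformly chosen zero-threshold GHN storing random patterns loses its stability at $(3.389\ldots+o(1))\sqrt n$ patterns, far below its linear storage capacity. Below this number there are no traps of any size. Above it, at least up to $o(n/\log^2n)$ patterns, there are very many traps of four states. In that range the stable networks are a vanishing fraction of those that store the patterns, so a learning scheme cannot count on stability as a generic property.

The theorem concerns the uniform measure. It does not limit specially chosen networks, such as symmetric ones, and it gives no bound on the time needed to converge or to enter a trap. We have not treated linear loads or the particular network returned by the perceptron learning scheme.
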